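# Kernel quadrature with arbitrary DPPs: in multivariate Korobov spaces, only the intensity matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the error of kernel quadrature can be reduced by choosing the repulsion kernel of the determinantal point process (DPP) that provides the nodes. In Korobov spaces of smoothness $s>1/2$ and dimension $d\ge2$, the asymptotic gain is nil. For every DPP with intensity of order $N$, the squared worst-case error is equivalent to a deterministic quantity that depends on the DPP only through its intensity. For integration against the uniform measure with constant intensity $N$, this quantity is asymptotic to $\big(\frac{\pi/2s}{\sin(\pi/2s)}\big)^{2s}\sigma_N$, where $\sigma_N$ is the $N$-th eigenvalue of the kernel. Independent nodes attain this value, and no DPP with $N$ points and intensity $\mathcal O(N)$ does better. In dimension one, the repulsion kernel does matter.

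## 1 Introduction

A quadrature rule replaces an integral by a weighted sum of evaluations,
$$\int_{\mathcal X} f g\,\mathrm d\omega\approx\sum_{x\in\boldsymbol x}w_xf(x).$$
When $f$ lies in a reproducing kernel Hilbert space (RKHS), the weights that minimize the worst-case error solve a linear system. What remains to be designed is the set $\boldsymbol x$ of nodes.

Belhadji, Bardenet and Chainais [5] draw $\boldsymbol x$ from the *spectral* DPP, whose repulsion kernel projects onto the first $N$ eigenfunctions of the RKHS kernel. In their univariate Sobolev experiments, these nodes are more accurate than independent ones. In their bivariate experiment, set in a Korobov space, the two perform alike. The spectral kernel is only one choice among many, so one may suspect that it is the wrong one there.

In this paper, we ask which DPP is best for a multivariate Korobov space, and how much it gains over no repulsion at all. We prove that two DPPs with the same intensity, of order $N$, have asymptotically the same error, constant included. The repulsion kernel need not be stationary, continuous, or related to the RKHS, and the intensity may oscillate at any scale. We then prove that the constant intensity is asymptotically optimal for the uniform measure. Hence no DPP with intensity $\mathcal O(N)$ improves on independent uniform nodes, and all of them stay a power of $\log N$ away from the best deterministic rules.

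Section 2 reviews earlier work, and Section 3 recalls what we need about DPPs. Section 4 states our results and outlines the proofs, which are given in full in the appendices. Section 5 works out examples.

**Notation.** Let $\mathcal X=(\mathbb R/\mathbb Z)^d$, with the uniform probability measure $\mathrm d\omega$. Except in Section 5.2, $d\geq2$. Fix $s>1/2$ and set $\alpha=1/(2s)$. As in [5], the Korobov kernel is
$$k(x,y)=\prod_{i\in[d]}\Big(1+\sum_{m\ge1}m^{-2s}\cos 2\pi m(x_i-y_i)\Big).$$
We write $\mathcal F$ for its RKHS and $\Sigma$ for its integral operator on $\mathbb L_2(\mathrm d\omega)$. For $m\in\mathbb Z^d$, let $\langle m_i\rangle=\max(1,|m_i|)$ and $\langle m\rangle=\prod_i\langle m_i\rangle$. The function $E_m(x)=e^{2\pi \mathrm i m\cdot x}$ is an eigenfunction of $\Sigma$, with eigenvalue $\sigma(m)=2^{-\#\{i:m_i\ne0\}}\langle m\rangle^{-2s}$. We list the eigenvalues as $\sigma_1\ge\sigma_2\ge\cdots$. For $u>0$, define $\lambda_u$ by
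$$d_{\lambda_u}=u,\qquad\text{where}\quad d_\lambda=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}.$$
Finally, $c_s=(\pi\alpha/\sin\pi\alpha)^{2s}$.

## 2 Related work on kernel-based quadrature

Let $\mu_g=\Sigma g$ and $\mathcal T(\boldsymbol x)=\operatorname{Span}(k(x,\cdot))_{x\in\boldsymbol x}$. With optimal weights, the worst-case error over the unit ball of $\mathcal F$ is
$$\operatorname{err}(g)=\|\Pi_{\mathcal T(\boldsymbol x)^\perp}\mu_g\|_{\mathcal F}.$$
The space $\mathcal T(\boldsymbol x)^\perp$ consists of the functions that vanish at the nodes. Adding nodes can only decrease the error.

### 2.1 Determinantal nodes

With importance sampling weights and a fixed integrand, repulsion improves the Monte Carlo rate [2]. With optimal weights, the bound of [5] for the spectral DPP was sharpened in [4, Theorem 4] to
$$\mathbb E\operatorname{err}(g)^2\le4\|g\|_{\mathrm d\omega}^2\sum_{n>N}\sigma_n .$$
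Continuous volume sampling, a mixture of DPPs, achieves $\mathcal O(\sigma_N)$ under mild conditions on the spectrum [6]. These analyses rest on exact identities that require the DPP to be built from $k$, and they do not compare it with other repulsion kernels. For the related problem of function approximation, the survey [15] notes that it is unclear whether DPPs improve on independent sampling.

### 2.2 Independent and deterministic nodes

Bach [1] showed that $d_\lambda$ governs quadrature with independent nodes. In Korobov spaces, independent uniform nodes give $\operatorname{err}(1)^2=\mathcal O(N^{-2s}\log^{2sd}N)$ with high probability [14], even with positive weights [19]. The best $N$-point rules, such as Frolov's, have squared error of order $N^{-2s}\log^{d-1}N$ [11, Chapter 8]. In comparison, $\sigma_N\asymp N^{-2s}\log^{2s(d-1)}N$.

The equation $d_\lambda=N$ is familiar from random matrix theory. It describes ridgeless regression with independent data under concentration assumptions on the features [7], and a spatially varying version appears in the non-rigorous calculations of [17]. In finite dimension, the resulting formula is exact for one particular DPP built from the kernel [8]. Such DPPs have also been used as tractable surrogates for independent designs [9]. We show that in Korobov spaces the formula holds for all DPPs with intensity of order $N$.

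## 3 Determinantal point processes

Let $(\psi_j)$ be an orthonormal family of complex Borel functions, and let $\beta_j\in[0,1]$. Assume that the repulsion kernel
$$\mathfrak K(x,y)=\sum_j\beta_j\psi_j(x)\overline{\psi_j(y)}$$
has a bounded diagonal. The DPP with kernel $\mathfrak K$ is the point process with correlation functions $\operatorname{Det}(\mathfrak K(x_i,x_j))_{i,j\in[n]}$; see [13]. Its intensity is $\mathfrak K(x,x)$.

The spectral DPP, built on $N$ leading exponentials $E_m$, has constant intensity $N$. So does stratified sampling on any partition of $\mathcal X$ into $N$ sets of equal measure, for which the $\psi_j$ are normalized indicators.

We call *extended DPP* the union of a DPP and an independent Poisson process, either of which may be empty. Let $\rho>0$ be its total intensity, and let $\mathrm d\nu=\rho\,\mathrm d\omega$. Set $\mathfrak k(x,y)=\mathfrak K(x,y)/\sqrt{\rho(x)\rho(y)}$ for $x\neq y$, and $\mathfrak k(x,x)=1$. Adding the Poisson process amounts to adding its intensity to the diagonal of the determinant, so the correlation functions are
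$$\rho_n(x_1,\dots,x_n)=\operatorname{Det}(\mathfrak k(x_i,x_j))_{i,j\in[n]}\prod_{i\in[n]}\rho(x_i)\le\prod_{i\in[n]}\rho(x_i).\tag{1}$$
The inequality is Hadamard's. Besides (1), we only use
$$|\mathfrak k(x,y)|\le1,\qquad\int|\mathfrak k(x,y)|^2\,\mathrm d\nu(y)\le\frac{\mathfrak K(x,x)}{\rho(x)}\le1.\tag{2}$$
In words, conditioning on a node removes at most one other node on average.

## 4 Kernel quadrature with arbitrary DPPs

### 4.1 Main results

Let $\kappa$ be a positive Borel function, bounded away from $0$ and $\infty$. Equip $\mathcal F$ with the equivalent norm
$$\|f\|_\kappa^2=\|f\|_{\mathcal F}^2+\int\frac{f^2}{\kappa}\,\mathrm d\omega .$$
We write $R_\kappa$ both for the reproducing kernel of this norm and for its integral operator $(\Sigma^{-1}+\kappa^{-1})^{-1}$. One can think of $\kappa$ as a regularization parameter that varies in space.

**Proposition 1.** *Let $\rho$ be bounded away from $0$ and $\infty$. The iteration $\kappa\mapsto R_\kappa(x,x)/\rho(x)$, started at the constant $\lambda_{\sup\rho}$, converges pointwise to a function $\kappa$ such that*
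$$R_\kappa(x,x)=\kappa(x)\rho(x),\qquad\lambda_{\sup\rho}\le\kappa\le\lambda_{\inf\rho}.\tag{3}$$

From now on, $\kappa$ is this function and $R=R_\kappa$. Both depend on the point process only through $\rho$.

**Theorem 1.** *Let $L\ge1$. There is a sequence $\varepsilon_N\to0$, depending only on $d,s,L$, with the following property. For every extended DPP with $N/L\le\rho\le LN$ and every $g\in\mathbb L_2(\mathrm d\omega)$,*
$$\mathbb E\,\big|\operatorname{err}(g)^2-\langle g,Rg\rangle_{\mathrm d\omega}\big|\le\varepsilon_N\,\langle g,Rg\rangle_{\mathrm d\omega}.$$

If $\rho\equiv N$, then $\kappa\equiv\lambda_N$ and $R=\lambda_N\Sigma(\Sigma+\lambda_N)^{-1}$. Since $\lambda_N\sim c_s\sigma_N$ by Appendix A.1, we obtain an explicit limit.

**Corollary 1.** *Fix $g\in\mathbb L_2(\mathrm d\omega)$. For any sequence of extended DPPs with $\rho\equiv N$,*
$$\operatorname{err}(g)^2/\sigma_N\longrightarrow c_s\|g\|_{\mathrm d\omega}^2\quad\text{in mean.}$$

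The same limit holds in probability for $N$ independent uniform nodes. Indeed, for each $\delta>0$ and with probability tending to one, they can be nested between Poisson processes of intensities $(1\pm\delta)N$. Our second result shows that changing the intensity does not help either.

**Theorem 2.** *Let $L\geq1$. Consider any sequence of DPPs with at most $N$ points on average and $\mathfrak K(x,x)\le LN$. Then, for every $\varepsilon>0$,*
$$\mathbb P\big(\operatorname{err}(1)^2\ge(1-\varepsilon)\,c_s\sigma_N\big)\longrightarrow1 .$$

### 4.2 Computing the approximation error under the DPP

It suffices to prove Theorem 1 along an arbitrary sequence of processes and functions $g$, normalized by $\langle g,Rg\rangle_{\mathrm d\omega}=1$. We fix such a sequence and take $N$ large. Constants $C$ depend only on $d,s,L$, unless a subscript says otherwise. We write
$$\lambda=\lambda_N,\qquad\tau=N\lambda,\qquad R_y=R(\cdot,y).$$
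By (3) and Appendix A.1, $\kappa\asymp\lambda$ and $R(y,y)\asymp\tau$.

#### 4.2.1 An explicit expansion of the residual

Let $\xi=\sum_{x\in\boldsymbol x}\delta_x-\nu$ be the centred process. Given bounded kernels $a_1,a_2,\dots$, set $h_0=u_0=Rg$ and
$$v_n=h_{n-1}\,\xi,\qquad u_n(x)=\int a_n(x,y)\,\mathrm dv_n(y),\qquad h_n(x)=\int_{y\neq x}a_n(x,y)\,\mathrm dv_n(y).\tag{4}$$
Thus $h_n=u_n$ away from the nodes, while at a node $h_n$ omits that node's own contribution. This device is borrowed from message passing algorithms [3].

Fix an integer $p$, take $a_n(x,y)=R(x,y)/R(y,y)$ for $n\le p$, and define
$$F_p=\sum_{n=0}^p(-1)^nu_n .$$
The residual $\Pi_{\mathcal T(\boldsymbol x)^\perp}\mu_g$ is the only element common to $\mu_g+\mathcal T(\boldsymbol x)$ and $\mathcal T(\boldsymbol x)^\perp$. The function $F_p$ is close to both sets.

**Proposition 2.** *There is $\zeta<1$, depending only on $d,s,L$, such that for each $p$:*

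1. *$\limsup_N\mathbb E\|\Pi_{\mathcal T(\boldsymbol x)^\perp}(\mu_g-F_p)\|_{\mathcal F}^2\le C\zeta^p$;*
2. *there is a random $G\in\mathcal F$ with $\limsup_N\mathbb E\|G\|_\kappa^2\le C\zeta^p$ and $\mathbb P(F_p+G\in\mathcal T(\boldsymbol x)^\perp)\to1$.*

To prove this, we continue (4) beyond $p$, with coarser kernels for part 1 and finer kernels for part 2. Correcting a residual repeatedly in this way is reminiscent of the golfing scheme [12], except that every step reuses the same dependent nodes.

#### 4.2.2 Taking expectations under the DPP

**Proposition 3.** *For each $p$, $\mathbb E\|F_p\|_{\mathcal F}^2\le1+o(1)$ and $\mathbb E(\langle\mu_g,F_p\rangle_{\mathcal F}-1)^2\to0$.*

The second moments of the $u_n$ are sums of integrals indexed by graphs; see [18] for general bounds on sums of this kind. Our graphs decompose into 4-edge-connected pieces. Each piece contains two edge-disjoint spanning trees, with an edge to spare. The trees keep the integral bounded, using only (2) about the repulsion. The spare edge makes it small, because of the following fact.

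**Lemma 1.** *For $f\in\mathcal F$ and $8\le q<\infty$,*
$$\|f\|_{\mathbb L_2(\nu)}+\sup|f|\le C\sqrt\tau\,\|f\|_\kappa,\qquad\|f\|_{\mathbb L_q(\nu)}\le C_q(\log N)^{-3/8}\sqrt\tau\,\|f\|_\kappa .$$

At most one graph survives in each moment, and it does not involve $\mathfrak K$. Theorem 1 follows from Propositions 2 and 3.

#### 4.2.3 Optimizing the intensity

Theorem 2 follows from Theorem 1 and a deterministic inequality.

**Proposition 4.** *If $N/L\le\rho\le LN$ and $V=\langle1,R1\rangle_{\mathrm d\omega}$, then $d_V\le\int\rho\,\mathrm d\omega+o(N)$.*

### 4.3 Discussion

Lemma 1 explains the phenomenon. Let $M=\lambda^{-\alpha}$. The relevant frequencies form the hyperbolic cross $\langle m\rangle\lesssim M$, which has about $M\log^{d-1}M\asymp N$ elements. A function with these frequencies needs a set of volume of order at least $1/M$ to carry a fixed share of its energy. Such a set contains on the order of $\log^{d-1}N$ nodes or more. When $d\ge2$, removing one of them, which is all that (2) allows, has no effect at leading order.

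Some bound on the intensity is necessary in Theorem 2. Drawing one point in a tiny ball around each node of an optimal rule defines a DPP with essentially optimal error. Our results are also purely asymptotic. The small parameter is a power of $1/\log N$, so repulsion may still help at moderate $N$.

## 5 Examples

### 5.1 The Korobov space

Take $d=2$, $s=1$ and $g\equiv1$, as in the bivariate experiment of [5]. Corollary 1 and Appendix A.1 give
$$\mathbb E\operatorname{err}(1)^2\sim\pi^2\,\frac{\log^2N}{N^2}$$
for the spectral DPP, for every stratification into cells of equal measure, and for Poisson nodes. The same holds for continuous volume sampling, because it is a mixture of DPPs of intensity $N$ and Theorem 1 is uniform over them.

Theorem 1 also describes the geometry on which [5] is based. Let $(e_n)$ be a real orthonormal eigenbasis of $\Sigma$. For an $N$-point DPP of constant intensity, let $\theta_1,\dots,\theta_N$ be the principal angles in $\mathcal F$ between $\mathcal T(\boldsymbol x)$ and $\operatorname{Span}(e_n)_{n\in[N]}$. Since $\sum_n\sin^2\theta_n=\sum_{n\in[N]}\operatorname{err}(e_n)^2/\sigma_n$,
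$$\frac1N\,\mathbb E\sum_{n\in[N]}\cos^2\theta_n=\frac1N\sum_{n\in[N]}\frac{\sigma_n}{\sigma_n+\lambda_N}+o(1)\longrightarrow\int_0^1\frac{\mathrm dt}{1+c_st^{2s}} .$$
For $s=1$, the limit is $\frac2\pi\arctan\frac\pi2\approx0.64$. In this average sense, the spectral DPP aligns the two subspaces no better than any other DPP of constant intensity.

### 5.2 The periodic Sobolev space

For $d=s=1$, we have $\|f\|_{\mathcal F}^2=(\int f)^2+\frac1{2\pi^2}\int f'^2$. The worst integrand is a parabola on each gap between nodes. If the gaps have lengths $\Delta_j$, this gives
$$\operatorname{err}(1)^2=\frac{S}{1+S},\qquad S=\frac{\pi^2}6\sum_j\Delta_j^3.$$
In probability, $N^2\sum_j\Delta_j^3$ tends to $6$ for Poisson nodes of intensity $N$, and to $3/2$ for stratification into $N$ equal intervals. Repulsion thus gains a factor $4$, and Theorem 1 fails for $d=1$.

## 6 Conclusion

In multivariate Korobov spaces, the error of optimally weighted DPP quadrature is asymptotically a function of the intensity alone, as long as that intensity is of order $N$. Among DPPs with intensity $\mathcal O(N)$, none improves on independent uniform nodes for the uniform measure. To match an optimal rule, they need more nodes by a factor of order at least $(\log N)^{(d-1)(1-\alpha)}$. We leave open how fast $L$ may grow with $N$ in Theorem 2.

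## A Eigenvalues, embeddings, and spanning trees

This appendix collects the classical results that we use.

### A.1 Counting eigenvalues

The number of $m\in\mathbb Z^d$ with $\langle m\rangle\le T$ is asymptotic to $2^dT\log^{d-1}T/(d-1)!$, and those with a zero coordinate contribute $\mathcal O(T\log^{d-2}T)$; see [16]. Consequently,
$$\sigma_N\sim2^{-d}\Big(\frac{2^d\log^{d-1}N}{(d-1)!\,N}\Big)^{2s},\qquad\sum_{\langle m\rangle>T}\langle m\rangle^{-2s}\le CT^{1-2s}\log^{d-1}T\quad(T\geq2).\tag{5}$$
Let $n(z)$ be the number of eigenvalues that are at least $z$. As $z\to0$, the ratio $n(zu)/n(z)$ tends to $u^{-\alpha}$ and is at most $Cu^{-\alpha}(1+|\log u|)^{d-1}$. By dominated convergence,
$$d_z=\int_0^\infty\frac{n(zu)}{(1+u)^2}\,\mathrm du\sim\frac{\pi\alpha}{\sin\pi\alpha}\,n(z)\asymp z^{-\alpha}\log^{d-1}(1/z).$$
Hence $\lambda_{tN}\sim c_st^{-2s}\sigma_N$ for fixed $t>0$, and $M=\lambda_N^{-\alpha}\asymp N/\log^{d-1}N$. Using also $d_z\le C/z$ for $z\geq1$, we get
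$$d_{tz}\le Ct^{-\alpha}d_z\qquad(z\le1\le t).\tag{6}$$

### A.2 The Sobolev embedding

For $2<q<\infty$,
$$\|f\|_{\mathbb L_q(\mathrm d\omega)}^2\le C_q\sum_m\langle m\rangle^{1-2/q}|\hat f(m)|^2.\tag{7}$$
In one variable, this is the Hardy–Littlewood theorem on fractional integration [20, Chapter XII]. Applying it in each variable, with Minkowski's integral inequality, gives the general case.

### A.3 Packing spanning trees

The theorem of Tutte and Nash-Williams [10, Section 2.4] reads as follows. A multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $r$ parts is crossed by at least $2(r-1)$ edges.

## B Proofs of our results

Section B.1 deals with $R_\kappa$. Section B.2 bounds moments under an arbitrary extended DPP, and Section B.3 applies these bounds to (4). Sections B.4 to B.6 complete the proof of Theorem 1, and Section B.7 proves Theorem 2.

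### B.1 Proofs of Proposition 1 and Lemma 1

Testing against $f\in\mathcal F$ shows that, for any $\kappa$ bounded away from $0$ and $\infty$,
$$\langle R_\kappa g,f\rangle_\kappa=\int fg\,\mathrm d\omega=\langle\mu_g,f\rangle_{\mathcal F},\qquad R_\kappa(\cdot,y)+\Sigma\big(R_\kappa(\cdot,y)/\kappa\big)=k(\cdot,y).\tag{8}$$
Both $R_\kappa(x,x)$ and $\langle g,R_\kappa g\rangle_{\mathrm d\omega}$ are squared dual norms for $\|\cdot\|_\kappa$. They are therefore nondecreasing in $\kappa$. They grow by a factor of at most $t$ when $\kappa$ is multiplied by $t\ge1$.

*Proof of Proposition 1.* The iteration map is nondecreasing, and it sends the constant $\lambda_u$ to $\lambda_uu/\rho$. The iterates thus increase from $\lambda_{\sup\rho}$ and stay below $\lambda_{\inf\rho}$. Their reciprocals converge in $\mathbb L_1$, and $\sup|f|\le C\|f\|_{\mathcal F}$. So the associated norms converge uniformly on the unit ball of $\mathcal F$, and the limit is a fixed point. ∎

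*Proof of Lemma 1.* The first bound follows from $\kappa(y)\rho(y)=R(y,y)\le C\tau$. For the second, note that
$$\langle m\rangle^{1-2/q}\le M^{1-2/q}\big(1+\lambda\langle m\rangle^{2s}\big).$$
By (7),
$$\|f\|_{\mathbb L_q(\nu)}^2\le C_qN^{2/q}M^{1-2/q}\lambda\|f\|_\kappa^2=C_q(M/N)^{1-2/q}\,\tau\|f\|_\kappa^2 .$$
Finally, $M/N\le C/\log N$ because $d\ge2$, and $1-2/q\ge3/4$. ∎

### B.2 Moments of an extended DPP

Kernels are bounded Borel functions on $\mathcal X^2$, defined everywhere and possibly complex. They act on $\mathbb L_2(\nu)$. We write $\|b\|$ for the operator norm, $|b|_\infty=\sup|b|$, and
$$|b|_q=\sup_x\max\big(\|b(x,\cdot)\|_{\mathbb L_q(\nu)},\|b(\cdot,x)\|_{\mathbb L_q(\nu)}\big)\qquad(q<\infty).$$
A kernel is *normalized* if $\|b\|,|b|_2,|b|_\infty\le1$. It is *hollow* if it vanishes on the diagonal. By (2), $|\mathfrak k|_2,|\mathfrak k|_\infty\le1$.

#### B.2.1 A diagram formula

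A *diagram* $\Gamma$ on $[P]$ is a partition of $[P]$ into blocks, together with a permutation $\varsigma$ of the blocks that fixes no block of size one. There are at most $P^{2P}$ diagrams. Let $B(i)$ be the block of $i$. Given kernels $b_1,\dots,b_{P-1}$, define the operator $W_\Gamma$ by
$$\int f\,W_\Gamma f'\,\mathrm d\nu=\int f(y_{B(1)})f'(y_{B(P)})\prod_{i<P}b_i(y_{B(i)},y_{B(i+1)})\prod_{B:\,\varsigma B\ne B}\mathfrak k(y_B,y_{\varsigma B})\prod_B\mathrm d\nu(y_B).$$

**Lemma 2.** *For bounded $f$,*
$$\mathbb E\int f(y_1)f(y_P)\prod_{i<P}b_i(y_i,y_{i+1})\,\mathrm d\xi^{\otimes P}=\sum_\Gamma\operatorname{sgn}(\varsigma)\int f\,W_\Gamma f\,\mathrm d\nu .$$

*Proof.* Expand $\xi^{\otimes P}$ according to the set $U$ of indices that carry $-\nu$. Partition the other indices according to which nodes coincide, and expand the determinant in (1). Regard the elements of $U$ as further singleton blocks fixed by the permutation. A partition and a permutation whose fixed singletons form the set $U_0$ then appear with the coefficient $\operatorname{sgn}(\varsigma)\sum_{U\subset U_0}(-1)^{|U|}$. This vanishes unless $U_0$ is empty. ∎

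#### B.2.2 Irreducible diagrams

The multigraph of $\Gamma$ has the blocks as vertices. It has a *path edge* $\{B(i),B(i+1)\}$ carrying $b_i$ for each $i<P$. It also has an edge $\{B,\varsigma B\}$ carrying $\mathfrak k$ for each block moved by $\varsigma$.

A set of indices is *closed* if it is the union of a $\varsigma$-invariant family of blocks. Unions and complements of closed sets are closed, and a nonempty closed set has at least two elements. The diagram is *irreducible* if no nonempty proper interval of $[P]$ is closed.

**Lemma 3.** *The multigraph of an irreducible diagram has two edge-disjoint spanning trees. Their union $T$ can be chosen to avoid any given edge, or to contain any given edge that is not a loop. For any such $T$, writing $b_e$ for the kernel on the edge $e$,*
$$\|W_\Gamma\|\le\prod_{e\in T}|b_e|_2\prod_{e\notin T}|b_e|_\infty.\tag{9}$$

*Proof.* Add an auxiliary edge $\{B(P),B(1)\}$, which closes the path. The closed path crosses every cut a positive, even number of times. If it crosses only twice, the indices on one side form a proper interval. That interval is not closed, so $\varsigma$ crosses the cut in both directions. Every cut thus has at least four edges.

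A partition into $r\geq2$ parts is therefore crossed by at least $2r$ edges. After deleting the auxiliary edge and any other edge, Section A.3 still provides two trees. To include an unused edge that is not a loop, add it to one tree and remove another edge of the resulting cycle.

Now let $\Phi$ be the product of all the edge kernels. Fix one variable and integrate $|\Phi|$ over the others. Bound the edges outside $T$ by their suprema, separate the two trees by the Cauchy–Schwarz inequality, and integrate each tree from its leaves. The result is at most the right-hand side of (9). We conclude with
$$\Big|\int f\,W_\Gamma f'\,\mathrm d\nu\Big|^2\le\int|f(y_{B(1)})|^2|\Phi|\cdot\int|f'(y_{B(P)})|^2|\Phi| .\qquad∎$$

#### B.2.3 General diagrams

A closed interval $I$ inherits a diagram, hence an operator $W_I$. Every diagram falls under one of two cases.

*Case 1: some $[1,j]$ with $j<P$ is closed.* Then $W_\Gamma=W_{[1,j]}\,b_j\,W_{[j+1,P]}$.

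*Case 2: there is no such $j$.* The maximal proper closed intervals, if any, then lie in $[2,P-1]$. They are pairwise disjoint and non-adjacent. Delete each such interval $I=[i,j]$, and join $i-1$ to $j+1$ by the *composite* kernel $b=b_{i-1}W_Ib_j$. This leaves $W_\Gamma$ unchanged.

The reduced diagram is irreducible. Otherwise, one of its proper closed intervals, filled in with the deleted intervals that it spans, would be a proper closed interval of $[P]$ containing an undeleted index. Moreover,
$$|b|_\infty\le|b_{i-1}|_2\|W_I\||b_j|_2,\qquad|b|_2\le\|W_I\|\max\big(|b_{i-1}|_2\|b_j\|,\ \|b_{i-1}\||b_j|_2\big).\tag{10}$$

**Lemma 4.** *Let the $b_i$ be normalized, and let $\ell_i=\max(|b_i|_2,|b_i|_\infty)$.*

1. *There is $A\subset[P-1]$ with $|A|\ge P/2$ and $\|W_\Gamma\|\le\prod_{i\in A}\ell_i$.*
2. *If $b_j$ is hollow, then $\|W_\Gamma\|\le\max(\|b_j\|,|b_j|_2)$.*

*Proof.* We argue by induction on $P$. Both claims are immediate in Case 1.

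In Case 2, the reduced diagram has $P'\ge2$ indices, hence $P'-1\ge P'/2$ path edges. In (9), an original path edge contributes at most its $\ell_i$. By (10), a composite edge contributes at most $\max(\ell_{i-1},\ell_j)\|W_I\|$. Applying the induction hypothesis to each $W_I$ proves part 1.

For part 2, use the induction hypothesis if $b_j$ lies inside a deleted interval, and use (10) if it is an end factor of a composite edge. Otherwise $b_j$ is an edge of the reduced diagram. If it is a loop, then $W_\Gamma=0$. If not, choose $T$ to contain it. ∎

Call a kernel *diffuse of size $K$* if
$$b(x,y)=\tau^{-1}\beta(x)\beta'(y)\langle R_x,DR_y\rangle_\kappa,\qquad\sup|\beta|\,\sup|\beta'|\,\|D\|\le K,$$
where $D$ is an operator on $(\mathcal F,\|\cdot\|_\kappa)$, complexified if necessary. Applying Lemma 1 to the rows and columns of $b$ gives
$$\|b\|,\ |b|_2,\ |b|_\infty\le CK,\qquad|b|_q\le C_qK(\log N)^{-3/8}\quad(8\le q<\infty).\tag{11}$$
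For $\|b\|$, we used that $f\mapsto f/\sqrt\tau$ is bounded from $(\mathcal F,\|\cdot\|_\kappa)$ to $\mathbb L_2(\nu)$. For the same reason, if $b,b'$ are diffuse of sizes $K,K'$, then $bWb'$ is diffuse of size $CKK'\|W\|$. This composite kernel does not depend on the diagonal values of $b$ and $b'$.

Set $\eta=(\log N)^{-1/4}$. We split any kernel as $b=b^\flat+b^\sharp$, where $b^\sharp=b\,\mathbf 1_{|b|>\eta}$. For $q\ge2$,
$$|b^\flat|_\infty\le\eta,\qquad\max\big(|b^\sharp|_1,\,|b^\sharp|_2^2\big)\le(|b|_q/\eta)^q,\qquad\|b^\sharp\|\le|b^\sharp|_1.\tag{12}$$
The last inequality is Schur's test.

The *nested pairing* on $[2j]$ is the diagram with blocks $\{i,2j+1-i\}$ and $\varsigma=\mathrm{id}$.

**Lemma 5.** *Fix $P$. Let the $b_i$ be diffuse kernels of bounded size, with their diagonals set to zero, except possibly for one kernel $b_j$. Then $\|W_\Gamma\|\to0$, unless there is such an exception, $P=2j$, and $\Gamma$ is the nested pairing.*

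*Proof.* We argue by induction on $P$. All the operators involved are bounded, by Lemma 4 and (11). In Case 1, one of the two intervals has only hollow kernels, so its operator tends to zero.

In Case 2, suppose first that the reduced diagram has at least two blocks. One of its path edges is then not a loop, and its kernel $b$ is diffuse off the diagonal. Apply (9) to $b^\flat$ with $T$ avoiding this edge, and to $b^\sharp$ with $T$ containing it. Both contributions tend to zero, by (11) and (12) with $q=8$.

Suppose now that there is a single block, so that all path edges are loops. A hollow loop gives $W_\Gamma=0$. By induction and (10), a composite loop tends to zero unless its deleted interval is a nested pairing centred at $b_j$. At most one loop can involve $b_j$. So either $\|W_\Gamma\|\to0$, or there is exactly one loop and $\Gamma$ is the nested pairing centred at $b_j$. ∎

### B.3 Moments of the expansion

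Fix $p$ and let $t_n=2^{\max(n-p,0)}$. We use (4) with two families of kernels,
$$\text{coarse: }\ a_n(x,y)=\frac{R_{t_n\kappa}(x,y)}{t_nR(y,y)},\qquad\qquad\text{fine: }\ a_n(x,y)=\frac{R_{\kappa/t_n}(x,y)}{R_{\kappa/t_n}(y,y)} .$$
For $n\le p$, both agree with Section 4.2.1.

For every $t>0$, we have $R_{t\kappa}(x,x)\asymp t\lambda d_{t\lambda}$ and $\|f\|_{\mathbb L_2(\nu)}^2\le Ct\tau\|f\|_{t\kappa}^2$. Hence
$$\|R_{t\kappa}\|\le Ct\tau,\qquad|R_{t\kappa}|_2^2\le Ct\tau\cdot t\lambda d_{t\lambda},\qquad|R_{t\kappa}|_\infty\le Ct\lambda d_{t\lambda}.$$
With (6) and $d_\lambda=N$, this yields
$$\|a_n\|\le C,\qquad|a_n|_2\le Ct_n^{-\alpha/2},\qquad|a_n|_\infty\le\begin{cases}Ct_n^{-\alpha}&\text{(coarse)},\\ C&\text{(fine)}.\end{cases}\tag{13}$$

Next, $R_{t\kappa}(\cdot,y)=D_tR_y$, where $D_t$ is defined by $\langle D_t\,\cdot,\cdot\rangle_{t\kappa}=\langle\cdot,\cdot\rangle_\kappa$ and has norm at most $\max(1,t)$. So $a_n$ is diffuse of size $Ct_n$. Likewise, the Gram kernel $\tau\langle a_n(\cdot,y),a_{n'}(\cdot,y')\rangle$ is diffuse of size $Ct_nt_{n'}$, for both $\langle\cdot,\cdot\rangle_{\mathcal F}$ and $\langle\cdot,\cdot\rangle_\kappa$. Comparing norms also gives
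$$\|a_n(\cdot,y)\|_\kappa^2\le t_n/R(y,y).\tag{14}$$

Define $\chi_0=u_0^2$ and
$$\chi_n(x)=\int a_n(x,y)^2\chi_{n-1}(y)\,\mathrm d\nu(y),\qquad Q_{n,n'}(b)=\tau^{-1}\,\mathbb E\iint b\,\mathrm dv_n\,\mathrm dv_{n'}.$$
Let $J$ be the least positive integer with $2^{-\alpha J^2/9}\le(\log N)^{-2sd-1}$, so that $J\asymp\sqrt{\log\log N}$.

**Lemma 6.**

1. *For either family, fixed $n,n'$, and $b$ diffuse of bounded size,*
$$Q_{n,n'}(b)=\mathbf 1_{n=n'}\,\tau^{-1}\int b(y,y)\chi_{n-1}(y)\,\mathrm d\nu(y)+o(1).$$
2. *For normalized $b$, we have $|Q_{n,n}(b)|\le C_p2^{-\alpha n^2/9}$. This holds for all $n$ in the coarse family, and for $n\le J+1$ in the fine family.*

*Proof.* Let $a_i^\circ$ be $a_i$ with its diagonal set to zero. Unfolding (4), we can apply Lemma 2 with $f=u_0$, $P=n+n'$, and the kernels
$$(a_1^\circ)^{\mathsf T},\dots,(a_{n-1}^\circ)^{\mathsf T},\ b,\ a_{n'-1}^\circ,\dots,a_1^\circ .$$
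Since $\|u_0\|_\kappa=1$, Lemma 1 gives $\|u_0\|_{\mathbb L_2(\nu)}^2\le C\tau$. Part 1 follows from Lemma 5, the displayed integral being the contribution of the nested pairing.

For part 2 in the coarse family, divide the $a_i^\circ$ by $C$ and apply part 1 of Lemma 4. The set $A$ contains at least $n-1$ edges other than $b$, and each $a_i^\circ$ occurs twice. By (13),
$$|Q_{n,n}(b)|\le(Cn)^{4n}\prod_{i\le(n-1)/2}t_i^{-\alpha}\le C_p2^{-\alpha n^2/9},$$
because $\sum_{i\le(n-1)/2}\log_2t_i=n^2/8+\mathcal O_p(n)$.

In the fine family, $t_i=(\log N)^{o(1)}$ for $i\le J$. By (11) and (12), for fixed $q\geq8$ and large $N$,
$$|a_i^\circ|_q\le(\log N)^{-1/3},\qquad\|(a_i^\circ)^\sharp\|,\ |(a_i^\circ)^\sharp|_2\le(\log N)^{-q/24}.$$
Since $\eta\le t_i^{-\alpha}$, the kernels $(a_i^\circ)^\flat$ satisfy the coarse bounds in (13), and the previous estimate applies to them.

Replace the $a_i^\circ$ by the $(a_i^\circ)^\flat$ one edge at a time. By part 2 of Lemma 4, the total change in $Q_{n,n}(b)$ is at most
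$$2n(Cn)^{4n}(\log N)^{-q/24}=(\log N)^{o(1)-q/24}.$$
For $q=24(2sd+2)$, this is less than $2^{-\alpha(J+1)^2/9}=(\log N)^{-2sd-1-o(1)}$. ∎

### B.4 Proof of Proposition 3

Let $S_n=\int\chi_n/\kappa\,\mathrm d\omega$. Recall that $\|R_y\|_\kappa^2=R(y,y)=\kappa(y)\rho(y)$. For $n\in[p]$, this gives
$$S_{n-1}-S_n=\int\frac{\|R_y\|_{\mathcal F}^2}{R(y,y)}\,\frac{\chi_{n-1}(y)}{\kappa(y)}\,\mathrm d\omega(y)=\int\|a_n(\cdot,y)\|_{\mathcal F}^2\,\chi_{n-1}(y)\,\mathrm d\nu(y).\tag{15}$$
By part 1 of Lemma 6, for $n,n'\in[p]$,
$$\mathbb E\langle u_n,u_{n'}\rangle_{\mathcal F}=\mathbf 1_{n=n'}(S_{n-1}-S_n)+o(1).$$

Now let $f$ be deterministic with $\|f\|_\kappa\le1$, and let $n\in[p]$. Apply the same lemma to the diffuse kernel $\tau f(y)f(y')/(R(y,y)R(y',y'))$. We obtain
$$\mathbb E\langle f,u_n\rangle_\kappa^2\le C\int\frac{f^2}\tau\,\frac{\chi_{n-1}}\tau\,\mathrm d\nu+o(1).$$
By Lemma 1 and (13), $\chi_{n-1}/\tau$ is bounded both uniformly and in $\mathbb L_1(\nu)$, while $f^2/\tau\to0$ in $\mathbb L_4(\nu)$. By Hölder's inequality, the right-hand side tends to zero.

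The functionals $\langle\mu_g,\cdot\rangle_{\mathcal F}=\langle u_0,\cdot\rangle_\kappa$ and $\langle u_0,\cdot\rangle_{\mathcal F}$ are both of the form $\langle f,\cdot\rangle_\kappa$ with $\|f\|_\kappa\le1$. Hence $\langle\mu_g,F_p\rangle_{\mathcal F}\to\|u_0\|_\kappa^2=1$ in mean square, and
$$\mathbb E\|F_p\|_{\mathcal F}^2=\|u_0\|_{\mathcal F}^2+S_0-S_p+o(1)=1-S_p+o(1).\qquad∎$$

### B.5 Proof of Proposition 2

#### B.5.1 Two preliminary lemmas

**Lemma 7.** *There is $\zeta<1$, depending only on $d,s,L$, such that*
$$\limsup_N\sum_{n>p}t_n\big(\mathbb E\|u_n\|_\kappa^2\big)^{1/2}\le C\zeta^{p/2}.$$
*In the fine family, the sum is restricted to $n\le J$.*

*Proof.* By (6), there is a constant $t>1$ such that $R_{t\kappa}(y,y)\le\frac t2R(y,y)$ for all $y$. Then
$$R(y,y)^2\le R_{t\kappa}(y,y)\,\|R_y\|_{t\kappa}^2\le\tfrac t2R(y,y)\Big(\|R_y\|_{\mathcal F}^2+\tfrac1tR(y,y)\Big),$$
so that $\|R_y\|_{\mathcal F}^2\ge R(y,y)/t$. By (15) and $S_0\le1$, we get $S_p\le\zeta^p$ with $\zeta=1-1/t$.

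For $n>p$, (13) gives $S_n\le Ct_n^{-\alpha}S_{n-1}$. By part 1 of Lemma 6 and (14), for each $j\ge1$,
$$\limsup_N\mathbb E\|u_{p+j}\|_\kappa^2\le2^j\limsup_NS_{p+j-1}\le C^j2^{-\alpha j(j-1)/2}\zeta^p .$$
Part 2 of Lemma 6 gives $\mathbb E\|u_n\|_\kappa^2\le C_pt_n^22^{-\alpha n^2/9}$, uniformly in $N$. We may therefore take the upper limit term by term. ∎

**Lemma 8.** *With probability tending to one, every $z\in\mathbb R^{\boldsymbol x}$ is interpolated by some $f_z\in\mathcal F$ with*
$$\|f_z\|_\kappa^2\le C\tau^{-1}(\log N)^{2sd}\sum_{x\in\boldsymbol x}z_x^2 .$$

*Proof.* Let $H=\lceil\log_2(N\log N)\rceil$. For $0\le j\le H$, consider the box of volume $2^{-H}$
$$U_j=\{y\in\mathcal X:\ |y_1|\le2^{-j-1},\ |y_2|\le2^{j-H-1}\}.$$
Call a node $x$ *$j$-isolated* if $x+U_j$ contains no other node. We first show that, with probability tending to one, every node is $j$-isolated for some $j$.

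Suppose that $x$ is not. For each other node $y$, the indices $j$ with $y-x\in U_j$ form an interval, and these intervals cover $\{0,\dots,H\}$. Starting from $0$, repeatedly pick a node that covers the first uncovered index, and follow its interval to its right end. This splits $\{0,\dots,H\}$ into consecutive intervals $I_1,\dots,I_r$, attached to distinct nodes.

The $i$-th of these nodes lies in $x+\bigcap_{j\in I_i}U_j$, a set of volume $2^{-H-|I_i|+1}$. Let $\varrho=LN2^{-H}\le L/\log N$. By (1), the expected number of such nodes $x$ is at most
$$\sum_{r\geq1}\binom H{r-1}(LN)^{r+1}2^{-rH-(H+1)+r}=\varrho^2(1+2\varrho)^H=\mathcal O(\log^{-2}N).$$

On the complementary event, let $\boldsymbol x_j$ be the set of nodes whose least isolating index is $j$. Take a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-1/4,1/4)$, with $\varphi(0)=1$. Define on the torus
$$f_j(y)=\sum_{x\in\boldsymbol x_j}z_x\,\varphi\big(2^j(y_1-x_1)\big)\,\varphi\big(2^{H-j}(y_2-x_2)\big),\qquad f_z=\sum_{j=0}^Hf_j .$$
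Each bump vanishes at all the other nodes, so $f_z$ interpolates $z$.

The bumps of a given $f_j$ have disjoint supports. Computing their mixed derivatives gives, for every integer $r\ge0$,
$$\sum_m\langle m\rangle^{2r}|\hat f_j(m)|^2\le C_r2^{(2r-1)H}\sum_{x\in\boldsymbol x_j}z_x^2 .$$
Hölder's inequality extends this to $r=s$. Therefore
$$\|f_z\|_\kappa^2\le C(H+1)\big(2^{(2s-1)H}+\lambda^{-1}2^{-H}\big)\sum_xz_x^2 .$$
The claim follows from $2^H\asymp N\log N$ and $\lambda\asymp N^{-2s}\log^{2s(d-1)}N$. ∎

#### B.5.2 End of the proof of Proposition 2

*Part 1.* Use the coarse family. For $K>p$, give each node the weight
$$w_x=\sum_{n=1}^K(-1)^{n-1}\frac{h_{n-1}(x)}{R(x,x)}.$$
By (3) and (4),
$$\sum_xw_x\delta_x=\sum_{n=1}^K(-1)^{n-1}\Big(\frac{v_n}{\kappa\rho}+\frac{u_{n-1}}\kappa\,\mathrm d\omega\Big).$$
Extend $\Sigma$ to measures by integrating $k$ against them. Applying (8) to $\kappa$ and to $t_n\kappa$ gives
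$$\Sigma\Big(g-\frac{u_0}\kappa\Big)=u_0,\qquad\Sigma\frac{v_n}{\kappa\rho}-\Sigma\frac{u_n}\kappa=t_nu_n .$$
Consequently,
$$\mu_g-\sum_xw_xk(x,\cdot)=F_p+\sum_{p<n<K}(-1)^nt_nu_n+(-1)^K\,\Sigma\frac{v_K}{\kappa\rho}.$$
The expected squared norm of the last term is $Q_{K,K}(b)$, for a bounded kernel $b$ that does not depend on $K$. For fixed $N$, it tends to zero as $K\to\infty$, by part 2 of Lemma 6. Projecting onto $\mathcal T(\boldsymbol x)^\perp$ and applying Lemma 7 proves part 1.

*Part 2.* Use the fine family, for which $a_n(y,y)=1$. At every node, $u_n=h_n+h_{n-1}$. The sum $\sum_{n=0}^J(-1)^nu_n$ thus telescopes at the nodes to $z_x=(-1)^Jh_J(x)$. The kernel $b(x,y)=\mathbf 1_{x=y}$ is normalized, so
$$\mathbb E\sum_xz_x^2=\tau\,Q_{J+1,J+1}(b)\le C_p\,\tau(\log N)^{-2sd-1}.$$
Take $f_z$ from Lemma 8, and set $f_z=0$ outside the event of that lemma. Then $\mathbb E\|f_z\|_\kappa^2\to0$. By Lemma 7, the function
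$$G=\sum_{p<n\le J}(-1)^nu_n-f_z$$
has the required properties. ∎

### B.6 Proof of Theorem 1

Let $Y=\operatorname{err}(g)$ and $Z=\|F_p+G\|_{\mathcal F}$. We have
$$Y\le\|F_p\|_{\mathcal F}+\|\Pi_{\mathcal T(\boldsymbol x)^\perp}(\mu_g-F_p)\|_{\mathcal F}.$$
Moreover, when $F_p+G\in\mathcal T(\boldsymbol x)^\perp$,
$$YZ\ge\langle\mu_g,F_p+G\rangle_{\mathcal F}\ge\langle\mu_g,F_p\rangle_{\mathcal F}-\|G\|_\kappa .$$
Fix $\delta\in(0,1)$. By Propositions 2 and 3, for $p$ large and then $N$ large,
$$\mathbb EY^2\le1+\delta,\qquad\mathbb EZ^2\le1+\delta,\qquad\mathbb E(1-YZ)_+\le\delta .$$
Hence $\mathbb E(Y-Z)^2\le4\delta$, and
$$\mathbb E(1-Y^2)_+\le\delta+\mathbb E\,Y|Y-Z|\le\delta+\sqrt{8\delta}.$$
It follows that
$$\mathbb E|Y^2-1|=\mathbb EY^2-1+2\,\mathbb E(1-Y^2)_+\le3\delta+2\sqrt{8\delta}.$$
Since $\delta$ and the sequence fixed in Section 4.2 were arbitrary, the theorem follows. ∎

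### B.7 Proofs of Proposition 4 and Theorem 2

*Proof of Proposition 4.* The idea is to turn an approximation of the constant function into an approximation of each $E_m$, by modulation.

Since $\kappa\asymp\lambda$, we have $V\asymp\lambda$. Let $\gamma_m=\sigma(m)/(\sigma(m)+V)$, so that $\sum_m\gamma_m=d_V\le CN$. For complex $u$, write $|u|_R=\langle u,Ru\rangle_{\mathrm d\omega}^{1/2}$, which is the norm dual to $\|\cdot\|_\kappa$. The Cauchy–Schwarz inequality and $\kappa\le CV$ give, respectively,
$$|u+u'|_R^2\le\langle u,\Sigma u\rangle_{\mathrm d\omega}+\int\kappa|u'|^2\,\mathrm d\omega,\qquad|u|_R^2\le CV\sum_m\gamma_m|\hat u(m)|^2.\tag{16}$$
By (8), $R+\Sigma\kappa^{-1}R=\Sigma$. With (3), this yields
$$\int\rho\,\mathrm d\omega=\operatorname{Tr}(\kappa^{-1}R)=\sum_m\Big(1-\frac{|E_m|_R^2}{\sigma(m)}\Big).\tag{17}$$
Every term is nonnegative, since $R\preceq\Sigma$.

Let $\phi=(R1)/\kappa$ and $r=1-\phi$. Then $\Sigma r=R1$, so
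$$\langle r,\Sigma r\rangle_{\mathrm d\omega}+\int\kappa\phi^2\,\mathrm d\omega=\|R1\|_\kappa^2=V.$$
In particular, $\|r\|_{\mathrm d\omega}\le C$. Decompose
$$E_m=\big[(1-\gamma_m)E_m+\gamma_mE_m\phi\big]+\gamma_mE_mr,$$
and note that $(1-\gamma_m)^2\sigma(m)+\gamma_m^2V=(1-\gamma_m)\sigma(m)$. The first bound in (16) gives
$$\frac{|E_m|_R}{\sqrt{\sigma(m)}}\le\sqrt{1-\gamma_m}+\epsilon_m,\qquad\epsilon_m=\frac{\gamma_m|E_mr|_R}{\sqrt{\sigma(m)}}.\tag{18}$$
Since $\gamma_mV\le\sigma(m)$, the second bound in (16) gives
$$\sum_m\epsilon_m^2\le C\sum_{j\in\mathbb Z^d}|\hat r(j)|^2\,\Omega(j),\qquad\Omega(j)=\sum_m\gamma_m\gamma_{m+j}\le CN .$$

We claim that this sum is $o(N)$. Fix $K\ge4$ and let $\Lambda=\{m:\langle m\rangle\le KM\}$. By (5) and $\langle r,\Sigma r\rangle_{\mathrm d\omega}\le V$, for large $N$,
$$\sum_{m\notin\Lambda}\gamma_m\le CK^{1-2s}N,\qquad\sum_{\langle j\rangle\le M/K}|\hat r(j)|^2\le CK^{-2s}.$$
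It remains to bound $\Omega(j)$ when $\langle j\rangle>M/K$.

Call $m\in\Lambda$ *exceptional* if $\langle j_i\rangle/4\le\langle m_i\rangle\le K\langle j_i\rangle$ for some $i$. Given $m_i$, there are $\mathcal O_K(M\langle m_i\rangle^{-1}\log^{d-2}M)$ choices for the other coordinates. The number of exceptional $m$ is thus $\mathcal O_K(M\log^{d-2}M)=o(N)$, uniformly in $j$.

Suppose that $m$ and $m+j$ both lie in $\Lambda$. Since $\langle m\rangle<K^2\langle j\rangle\le K^d\langle j\rangle$, some coordinate satisfies $\langle m_i\rangle\le K\langle j_i\rangle$. If $m$ is not exceptional, then $\langle m_i\rangle<\langle j_i\rangle/4$, and so $m+j$ is exceptional. Therefore
$$\Omega(j)\le CK^{1-2s}N+o(N).$$
Letting $N\to\infty$ and then $K\to\infty$ proves the claim.

Finally, keep only the terms $m\in\Lambda$ in (17). By (18) and $|\Lambda|=\mathcal O_K(N)$,
$$\int\rho\,\mathrm d\omega\ge\sum_{m\in\Lambda}\gamma_m-2\Big(|\Lambda|\sum_m\epsilon_m^2\Big)^{1/2}-\sum_m\epsilon_m^2\ge d_V-CK^{1-2s}N-o(N).$$
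Since $K$ is arbitrary, the proposition follows. ∎

*Proof of Theorem 2.* Fix $\delta>0$ and add an independent Poisson process of intensity $\delta N$. This can only decrease the error. The resulting extended DPP satisfies $\delta N\le\rho\le(L+\delta)N$ and $\int\rho\,\mathrm d\omega\le(1+\delta)N$.

By Theorem 1, its squared error divided by $V=\langle1,R1\rangle_{\mathrm d\omega}$ tends to one in probability. By Proposition 4, $d_V\le(1+2\delta)N$ for large $N$. Hence
$$V\ge\lambda_{(1+2\delta)N}\sim(1+2\delta)^{-2s}c_s\sigma_N .$$
Taking $\delta$ small enough in terms of $\varepsilon$ concludes the proof. ∎
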